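# A Characterization of the Two-Type Bandit Problems with Myopic Optimal Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose each of $n$ independent arms is either good or bad, and each has its own pair of reward distributions. For every summable nonincreasing discount sequence we give a necessary and sufficient condition for myopic strategies to be optimal. With horizon $T$, the arms must have the same two means, and the same total variation distance between good and bad samples of each size below $T$. If the generating function of the discount sequence is not rational, the distances must agree for all sample sizes. When rewards take finitely many values, we find all arms with this property.

**Keywords:** $n$-armed bandits, myopic strategies, non-geometric discounting, total variation distance, random walks

## 1. Introduction

This paper asks how different the arms of a bandit can be if myopic play is to remain optimal. Banks and Sundaram (1990) study independent arms, each good or bad, and prove that under geometric discounting one should always play an arm most likely to be good. In their model all good arms share one reward distribution and all bad arms another, so every arm has the same index function in the sense of Gittins and Jones (1974). We give each arm its own pair of distributions. The decision-maker may then have a reason to favor a more revealing arm, and we determine exactly when she does not.

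The answer depends on an arm only through its two means and the numbers $e_t$, where $e_t$ is the least sum of the two error probabilities in a test of its type from $t$ rewards. Theorem 1 gives the condition for arbitrary reward distributions and any summable nonincreasing discount sequence. Apart from equality of means, it imposes on each pair of arms one equation under geometric discounting, $T-1$ equations under a horizon of $T$, and equality of all the $e_t$ under hyperbolic discounting.

Theorem 2 solves the last system for finitely valued rewards. Outside one explicit family of arms with conclusive rewards, two arms satisfy it only if they are statistically equivalent or are mirror images, good news in one corresponding to bad news in the other. Mirror images can be mixed freely, for any number of arms and any horizon.

The closest earlier work is by Keener (1985, 1986), who uses ladder variables to solve a two-state bandit and to express the index of a two-type arm. The geometric case of Theorem 1 is essentially a consequence of that expression. The index theorem is not available for other discount sequences. For these, Berry and Fristedt (1985, Theorem 4.3.9) prove myopic optimality for two Bernoulli arms with a common two-point support. Feldman (1962), Rodman (1978), and Chen, Lin and Zhang (2022) treat bandits with exactly one good arm, and Katehakis, Ross and Zhao (2026) treat the search for a good arm. All of these use a common pair of distributions, so indifference between tied arms follows from symmetry. We take from Feldman and Rodman the idea of showing that an arm's advantage is monotone in its prior, but we have no symmetry to use.

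Theorem 2 is an inverse problem for random walks. Chaumont and Doney (2020) and Kwaśnicki (2020) recover a walk from the entire law of its positive part at each time, whereas we are given one number at each time.

Section 2 sets out the model, and Section 3 computes the effect of interchanging two runs of play. Sections 4 and 5 prove the two theorems, with one lemma deferred to an Appendix. Section 6 gives examples.

## 2. The Problem

In each period a principal plays one of $n\ge2$ arms. Arm $i$ is good with probability $p_i$, independently of the others. Given the types, rewards are independent, and those of arm $i$ have distribution $F_1^i$ if it is good and $F_2^i$ if it is bad. The corresponding means $\Gamma_1^i$ and $\Gamma_2^i$ are finite. So that no arm is dominated in advance, we assume

$$\max_i\Gamma_2^i<\min_i\Gamma_1^i. \tag{2.1}$$

The discount sequence $a=(a_0,a_1,\dots)$ is nonnegative, nonincreasing and summable, with $a_1>0$. The *worth* of a strategy started at date $k$ is $\sum_{t\ge0}a_{k+t}\,\mathrm E r_t$, where $r_t$ is the reward received $t$ periods later.

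A *leader* is an arm with the highest current expected reward. A strategy is *myopic* if it always plays a leader. We say that *myopia is optimal* if every myopic strategy has maximal worth, from every date $k$ and every belief $p\in[0,1]^n$.

Fix an arm and omit its label. Let $f_1,f_2$ be densities of $F_1,F_2$ with respect to a common measure. Let $X=\log(f_1/f_2)\in[-\infty,\infty]$ be the log-likelihood ratio of a reward, and call the reward *conclusive* if $X$ is infinite. Write $S_t$ for the sum of $t$ successive values of $X$, and $P_1,P_2$ for probability given a good or a bad arm. Define

$$e_t=P_1(S_t\le0)+P_2(S_t>0)=\int\min\big(f_1^{\otimes t},f_2^{\otimes t}\big), \tag{2.2}$$

$$L(z)=\exp\Big(-\sum_{t\ge1}\frac{e_t}{t}z^t\Big). \tag{2.3}$$

Thus $1-e_t$ is the total variation distance between $F_1^{\otimes t}$ and $F_2^{\otimes t}$. Since $e_t\le(\int\sqrt{f_1f_2})^t$, the $e_t$ decay exponentially. The number $L(1)$ appears in sequential testing (Lorden 1977).

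**Remark.** If no reward is conclusive, myopia is optimal as soon as each prior admits an optimal myopic strategy at date $0$. Indeed, suppose a leader $i$ is not an optimal choice at some date $k$ and some belief. By continuity of values, the same is true on an open set of beliefs at which $i$ is the only leader. From a suitably higher prior on $i$, every myopic strategy enters that set with positive probability after $k$ unfavorable plays of $i$.

For a power series $U=\sum u_tz^t$ with bounded coefficients, let $U\cdot a$ be the sequence

$$(U\cdot a)_k=\sum_{t\ge0}u_ta_{k+t},\qquad k\ge0.$$

We use two elementary facts.

**(F1)** If $V$ and $1/V$ have absolutely summable coefficients, then $U\cdot a=0$ if and only if $(VU)\cdot a=0$. This follows by changing the order of summation.

**(F2)** If $U$ has nonnegative coefficients and $(1-z)U$ has bounded coefficients, then summation by parts gives
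$$\big((1-z)U\cdot a\big)_k\ge\sum_t u_t(a_{k+t}-a_{k+t+1})\ge0.$$
The middle sum is positive at $k=0$ if $u_t>0$ for all $t\ge1$.

## 3. Interchanging blocks

A *block* of an arm consists of playing it until, after some play, its belief is no higher than at the start. A block may last forever. If the starting belief is $0$ or $1$, the block is a single play. Otherwise its length is $\tau=\inf\{t\ge1:S_t\le0\}$, whatever the belief. Put

$$G(z)=\sum_{t\ge0}P_1(\tau>t)z^t,\qquad H(z)=\sum_{t\ge0}P_2(\tau>t)z^t.$$

**Lemma 1.** *We have $(1-z)G=LH$. The functions $L$ and $H$ are analytic and nonzero near the closed unit disc, and all coefficients of $G/H$ are positive.*

*Proof.* Sparre Andersen's identity (Feller 1971, Section XII.7) states that any real random walk satisfies
$$\sum_{t\ge0}P(S_1>0,\dots,S_t>0)z^t=\exp\sum_{t\ge1}P(S_t>0)z^t/t.$$
Under either $P_1$ or $P_2$, infinite steps have only one sign, so the identity extends to our walks by truncation. Hence $G/H=\exp\sum(1-e_t)z^t/t$. The claims follow because $P_2(S_t>0)\le e_t<1$ and $e_t$ decays exponentially. □

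For arm $i$ with belief $p_i\in(0,1)$, set
$$A_i=p_iG_i+(1-p_i)H_i,\qquad R_i=p_i\Gamma_1^iG_i+(1-p_i)\Gamma_2^iH_i.$$

**Lemma 2.** *Let $i\ne j$ and $p_i,p_j\in(0,1)$. Compare playing a block of $i$ and then a block of $j$, from date $k$, with playing them in the opposite order, the continuation being the same. The gain from putting $i$ first is $(\Delta\cdot a)_k$, where*

$$\Delta=(1-z)(A_jR_i-A_iR_j). \tag{3.1}$$

*Proof.* Draw each arm's sequence of rewards in advance. The continuation starts at the same date in both orders, so it cancels. Expected rewards within a block of $i$ have generating function $R_i$, and $\mathrm Ez^{\tau_i}=1-(1-z)A_i$ for $|z|<1$. By independence, the first order has generating function $R_i+[1-(1-z)A_i]R_j$. Subtract the same expression with $i$ and $j$ exchanged. □

## 4. When myopic rules are optimal

**Theorem 1.** *Myopia is optimal if and only if $\Gamma_1^i$, $\Gamma_2^i$ and the sequence $L_i\cdot a$ do not depend on $i$.*

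**Corollary.** *Suppose the arms have the same two means.*

*(a) If $a_t=\delta^t$, myopia is optimal if and only if $\sum_te_t^i\delta^t/t$ does not depend on $i$.*

*(b) If $a$ has exactly $T$ positive terms, myopia is optimal if and only if $e_1^i,\dots,e_{T-1}^i$ do not depend on $i$.*

*(c) If $\sum a_tz^t$ is not a rational function, as when $a_t=(1+t)^{-2}$, myopia is optimal if and only if no $e_t^i$ depends on $i$. It is then optimal for every discount sequence.*

Necessity in Theorem 1 comes from applying Lemma 2 at a tie. For sufficiency, we first show that myopic strategies are best among strategies that never interrupt a block. Blocks do not depend on the prior, so the myopic worth is then an upper envelope of affine functions. We can therefore differentiate it in the prior and rule out all other deviations.

**Lemma 3.** *The condition of Theorem 1 is necessary.*

*Proof.* Take $x$ strictly between the two sides of (2.1). Give arms $i$ and $j$ expected reward $x$, so that $p_i=(x-\Gamma_2^i)/(\Gamma_1^i-\Gamma_2^i)$ and similarly for $j$. Give the other arms belief $0$. With a myopic continuation, both orders in Lemma 2 are myopic. Hence $\Delta\cdot a=0$.

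Let $u_i=G_i/H_i-1$. Then $A_i=H_i(1+p_iu_i)$ and $R_i-xA_i=p_i(\Gamma_1^i-x)H_iu_i$. By (F1), $\Delta_x\cdot a=0$, where
$$\Delta_x=(1-z)\big[p_i(\Gamma_1^i-x)u_i(1+p_ju_j)-p_j(\Gamma_1^j-x)u_j(1+p_iu_i)\big].$$
The series $(1-z)u_i$, $(1-z)u_j$ and $(1-z)u_iu_j$ have bounded coefficients by Lemma 1. So each term of $\Delta_x\cdot a$ is a polynomial in $x$, and it vanishes for all real $x$.

At $x=\Gamma_2^i$ we have $\Delta_x=-p_j(\Gamma_1^j-\Gamma_2^i)(1-z)u_j$. By (F2) and (2.1), $p_j=0$ there, which means $\Gamma_2^j=\Gamma_2^i$.

At $x=\Gamma_1^i$ we have $\Delta_x=-p_j(\Gamma_1^j-\Gamma_1^i)(1-z)u_j(1+u_i)$ with $p_j>0$. By (F2), $\Gamma_1^j=\Gamma_1^i$.

It follows that $p_i=p_j$ for all $x$, and $\Delta_x=p_i(\Gamma_1^i-x)(L_i-L_j)$. Thus $L_i\cdot a=L_j\cdot a$. □

In Lemmata 4–6 we assume the condition of Theorem 1. We normalize the common means to $1$ and $0$, so that worth is the expected discounted number of plays of good arms. Because $a$ is nonincreasing, making at least as many good plays in every initial stretch of time yields at least as large a discounted number.

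**Lemma 4.** *If $p_i\ge p_j$, the gain from putting the block of $i$ before that of $j$ is nonnegative at every date.*

*Proof.* If $p_i=1$ or $p_j=0$, use the preceding observation. Otherwise (3.1) and Lemma 1 give
$$\Delta=(p_i-p_j)(1-z)G_iH_j+p_j(1-p_i)H_iH_j(L_i-L_j).$$
The first term contributes a nonnegative amount by (F2). The second contributes zero by (F1). □

A *block strategy* is one that plays a succession of blocks and changes arms only between them. Every myopic strategy is a block strategy, since a leader whose belief has risen is the only leader.

**Lemma 5.** *From any date and belief, every myopic strategy is optimal among block strategies.*

*Proof.* Let $i$ be a leader and $\sigma$ a block strategy. Define a block strategy $\sigma_l$ as follows. It follows $\sigma$, except that if $\sigma$ completes $l$ blocks without using $i$, a block of $i$ is inserted. If that block ends, $\sigma$ is resumed and the inserted rewards are ignored. When $\sigma$ first calls for $i$, it is given the stored block in place of a new one.

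The strategies $\sigma_l$ and $\sigma_{l+1}$ differ only when $\sigma$ completes $l$ blocks without using $i$ and then selects some $j\ne i$. On that event they differ only in the order of the next two blocks. Completed blocks never raise a belief, so the belief on $j$ is at most $p_i$. By Lemma 4, applied conditionally on the history, $\sigma_l$ is worth at least as much as $\sigma_{l+1}$.

Now $\sigma_l$ agrees with $\sigma$ for at least $l$ periods, and $a$ is summable. Hence $\sigma_0$, which begins with $i$, is worth at least as much as $\sigma$. So any leader is an optimal action in the decision problem whose actions are blocks. Since the tails of $\sum a_t$ vanish, always taking such an action is optimal in that problem. □

In particular, all myopic strategies have a common worth $U_k(p)$. Let $W_k^i(p)$ be the worth of playing $i$ once and continuing myopically.

**Lemma 6.** *$W_k^i(p)\le U_k(p)$ for all $i$, $k$ and $p$.*

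*Proof.* Let $\sigma$ be the myopic strategy that breaks ties toward the lowest label. Let $\sigma'$ play $i$ once and then use the same rule. Run both on the same pre-drawn reward sequences.

Both strategies play the arms other than $i$ in the same order. At a given date, therefore, the number of plays of $i$ determines the number of plays of every arm. After the first period $\sigma'$ has played $i$ at least as often as $\sigma$. The difference changes by at most one per period, and once it is zero the strategies coincide. Thus, in every initial stretch, $\sigma'$ differs from $\sigma$ by replacing some plays of other arms with plays of $i$. Consequently,

$$\text{$\sigma'$ does at least as well as $\sigma$ if $i$ is good, and no better if $i$ is bad.} \tag{4.1}$$

Put $q=\max_{j\ne i}p_j$. If $p_i\ge q$, then $W_k^i=U_k$. If $q=1$, then $U_k$ is the largest possible worth. If $p_i=0$, the claim follows from (4.1). It remains to treat $0<p_i<q<1$.

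Let $p_i$ vary in $(0,1)$ with the other beliefs fixed. The class of block strategies does not change. The worth of a fixed strategy is affine in $p_i$, with slope equal to its worth given that $i$ is good minus its worth given that $i$ is bad.

By Lemma 5, $U_k$ is the upper envelope of these functions over block strategies. By Lemma 5 at date $k+1$, $W_k^i$ is their upper envelope over strategies that play $i$ once and then start a block strategy. Both are therefore convex, and at each prior the slopes of the corresponding $\sigma$ and $\sigma'$ are subgradients.

By (4.1), $W_k^i-U_k$ has a nonnegative derivative almost everywhere. It is locally Lipschitz, hence nondecreasing in $p_i$. It vanishes at $p_i=q$, which proves the claim. □

*Proof of Theorem 1.* Necessity is Lemma 3. Conversely, Lemma 6 holds with equality for a leader, so
$$U_k(p)=\max_i\{a_kp_i+\mathrm E\,U_{k+1}(p')\},$$
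where $p'$ is the belief after a play of $i$. Also $0\le U_k\le\sum_{t\ge k}a_t\to0$. Iterating the equation shows that no strategy is worth more than $U_k$. QED

*Proof of the Corollary.* Part (a) follows from $(L\cdot a)_k=\delta^kL(\delta)$.

In (b), the equations $(L_i-L_j)\cdot a=0$ are triangular. They say that $L_i$ and $L_j$ agree through degree $T-1$, and we may take logarithms.

In (c), suppose $L_i\ne L_j$. By Lemma 1, $L_i-L_j=PV$, where $P$ is a nonzero polynomial and $V$ is analytic and nonzero near the closed disc. If myopia is optimal, (F1) gives $P\cdot a=0$. This is a linear recurrence for $a$, so $\sum a_tz^t$ is rational, a contradiction. The remaining assertions are immediate. QED

## 5. Finitely many rewards

We now find the arms that satisfy the condition in part (c) of the Corollary, when rewards take finitely many values.

Let $\mu_1,\mu_2$ be the laws of $X$ under $P_1,P_2$, restricted to finite values. Then $\mu_1=e^x\mu_2$, and either measure determines both laws of $X$. Primes refer to a second arm, and a bar denotes reflection in $0$.

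Two arms are *equivalent* if $\mu_1'=\mu_1$. They are *mirror images* if $\mu_1'=\bar\mu_2$, that is, if they become equivalent when the two distributions of one arm are exchanged. A measure is *two-sided* if it has both positive and negative atoms. An arm is *one-sided* if its $\mu_1$ is not two-sided, which requires some reward to be conclusive.

**Theorem 2.** *Two arms with finitely many reward values have $e_t=e_t'$ for all $t$ if and only if*

*(i) they are equivalent, or*

*(ii) they are mirror images, or*

*(iii) both are one-sided and $e_1=e_1'$.*

Call a measure *arithmetic* if it is carried by $d\mathbb Z$ for some $d>0$. For arithmetic measures $L$ is an algebraic function, and we recover the arm from its branching. For the others we reduce the equations $e_t=e_t'$ modulo primes.

**Lemma 7.** *If $\mu_2$ and $\mu_2'$ are two-sided and arithmetic, and $L=L'$, then (i) or (ii) holds.*

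*Proof.* Let $d$ be the largest number such that $d\mathbb Z$ carries $\mu_2$. Put
$$Q=e^d,\qquad m(\zeta)=\sum_k\mu_2\{kd\}\zeta^k,\qquad g(\zeta)=\frac{\zeta-1}{\zeta-Q}.$$
Let $\alpha,\beta\ge1$ be the orders of the poles of $m$ at $\infty$ and $0$. On $(0,\infty)$, $m$ has a single critical point $\zeta_*$, a nondegenerate minimum with value $\rho$. For $w>\rho$, let $\zeta_-<\zeta_+$ be the positive roots of $m=w$.

*Step 1: $L$ determines $\rho$, $Q$ and the function $\Psi(w)=g(\zeta_+)/g(\zeta_-)$.*

We have $e_t=\mathcal E(m^t)$, where the linear functional $\mathcal E$ sends $\zeta^k$ to $\min(1,Q^k)$. It evaluates power series in $\zeta$ at $1$, and power series in $1/\zeta$ at $\zeta=Q$.

For large $w$, factor $1-m/w=V_+V_-$. Here $V_+=\prod(1-\zeta/\zeta_k)$, the product being over the $\alpha$ large roots of $m=w$, and $V_-$ is a polynomial in $1/\zeta$ vanishing at the $\beta$ small roots. Applying $\mathcal E$ to the logarithm gives

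$$L(1/w)=V_+(1)V_-(Q)=\Big(1-\frac{m(Q)}w\Big)\prod_{\text{large roots}}g(\zeta_k). \tag{5.1}$$

On the circle $|\zeta|=\zeta_*$ we have $|m|\le\rho$. So (5.1) continues meromorphically to $|w|>\rho$, the large roots being those outside the circle.

By maximality of $d$, the only root of $m=\rho$ on the circle is $\zeta_*$. A small loop around $w=\rho$ therefore exchanges $\zeta_+$ with $\zeta_-$ and permutes the other large roots. It divides (5.1) by $\Psi$, which is not identically $1$. Thus $\rho$ is the first branch point met as $w$ decreases, and the branching determines $\Psi$. Finally, $\Psi(w)\to Q$ as $w\to\infty$.

*Step 2: the ratios $\varphi=\zeta_+/\zeta_-$ and $\varphi'=\zeta_+'/\zeta_-'$ are equal.*

Let $C$ and $C_0$ be the compact Riemann surfaces of the algebraic function fields $\mathbb C(\zeta_\pm,\zeta_\pm')$ and $\mathbb C(\zeta_\pm)$. Let $D$ be the degree of $C\to C_0$.

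The zeros and poles of the four roots lie at the poles of $w$. At a pole of $w$ of order $o$, each of $\zeta_\pm$ has either a pole of order $o/\alpha$ or a zero of order $o/\beta$. So $\varphi$ has a pole of order $o(1/\alpha+1/\beta)$, a zero of that order, or neither, according as $\Psi$ equals $Q$, $1/Q$ or $1$ there. The same holds for $\varphi'$, with $\alpha',\beta'$.

The divisors of $\varphi$ and $\varphi'$ are therefore proportional. Both functions tend to $1$ as $w\downarrow\rho$. Hence $\varphi^{A'}=(\varphi')^{A}$ for some coprime positive integers $A,A'$. By Bézout's identity there is a meromorphic function $u$ on $C$ with $\varphi=u^A$, $\varphi'=u^{A'}$, and $u\to1$ as $w\downarrow\rho$.

Suppose $A\ge2$, and consider a point where $u^A=1$ but $u\ne1$. There $\varphi=1$ and $\varphi'\ne1$. The point is not a pole of $w$: near $0$ or $\infty$, $m$ is a power of a local coordinate, so $\varphi=1$ would force $\zeta_+\equiv\zeta_-$.

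Thus $\zeta_+=\zeta_-$ at this point, while $\zeta_+'\ne\zeta_-'$ gives $\Psi\ne1$. The common value of $\zeta_\pm$ must then be $1$ or $Q$. It must also be a critical point of $m$, since $\zeta_+\not\equiv\zeta_-$. So it is $\zeta_*$.

Because $\zeta_*$ is nondegenerate, $C_0$ has just one point with $\zeta_+=\zeta_-=\zeta_*$, and $\varphi-1$ has a simple zero there. Above that point, $\varphi-1$ has $D$ zeros on $C$, counted with multiplicity, and at least one has $u=1$. Hence $(A-1)\deg u\le D-1$.

On the other hand, $\varphi$ has a multiple pole on $C_0$, at a point where $\zeta_+=\infty$ and $\zeta_-=0$. So $A\deg u\ge2D$, which gives $(A-1)\deg u\ge D$. This contradiction shows that $A=1$. By symmetry $A'=1$.

*Step 3.* Direct computation gives
$$\frac{(1-Q)(\varphi-1)}{\Psi-1}=\zeta_++\frac Q{\zeta_-}-\varphi-Q.$$
So the sum of $\zeta_+$ and $Q/\zeta_-$ is the same for both arms, and so is their product $Q\varphi$. Therefore $\zeta_+'\equiv\zeta_+$ or $\zeta_+'\equiv Q/\zeta_-$. The Laurent polynomial of the second arm is accordingly $m(\zeta)$ or $m(Q/\zeta)$. These are cases (i) and (ii). □

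For a finitely supported positive measure $\lambda$, put $b_t(\lambda)=\int\operatorname{sgn}x\,d\lambda^{*t}(x)$, where $\operatorname{sgn}0=0$. A *dilate* of $\lambda$ is its image under $x\mapsto rx$ with $r\ne0$. Dilation multiplies $b_t$ by $\operatorname{sgn}r$, and $b_t=0$ if $\lambda$ is symmetric about $0$.

**Lemma 8.** *Let $\lambda_1,\lambda_2,\dots$ be finitely many two-sided, finitely supported positive measures, at least one of them non-arithmetic. Suppose none is symmetric and none is a dilate of another. If the $\epsilon_k$ are nonzero integers, then $\sum_k\epsilon_kb_t(\lambda_k)$, $t\ge1$, is not a finite sum of sequences $\pm c^t$ with $c$ real.*

The proof is in the Appendix. Its idea is that, modulo a prime $\ell$, taking $\ell$ steps of a walk is the same as taking one step $\ell$ times as long. An identity about signs then becomes an identity about extreme tails, where different walks can be told apart.

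*Proof of Theorem 2.* Conditions (i) and (ii) are sufficient by (2.2). The same formula gives $e_t=e_1^t$ for a one-sided arm, and $e_2>e_1^2$ for any other arm. This settles every case involving a one-sided arm.

By Lemma 7, it remains to prove necessity when both measures are two-sided and, say, $\mu_1$ is not arithmetic. Writing $|\mu|$ for total mass, (2.2) becomes
$$2e_t=|\mu_1|^t+|\mu_2|^t-b_t(\mu_1)-b_t(\bar\mu_2).$$
Hence
$$b_t(\mu_1)+b_t(\bar\mu_2)-b_t(\mu_1')-b_t(\bar\mu_2')$$
is a finite sum of sequences $\pm c^t$. Discard the symmetric measures and collect those that are dilates of one another. By Lemma 8, all non-arithmetic terms must cancel.

Since $\mu_1=e^x\mu_2$, these two measures are not both symmetric. They are distinct and have the same support, so they are not positive dilates of each other. Thus the unprimed terms neither both disappear nor cancel each other. One of them must cancel a primed term. The second arm is then also non-arithmetic, and all terms cancel.

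Replacing either arm by its mirror image if necessary, we may assume that $\mu_1'$ is the dilate of $\mu_1$ by some $r>0$. Then $\mu_2$ and $\mu_2'$ are either both symmetric or positive dilates of each other.

Now $\mu_2=e^{-x}\mu_1$, and the dilate of $\mu_2'$ by $1/r$ is $e^{-rx}\mu_1$. These two measures have the same support, so they are equal or both symmetric. Either possibility forces $r=1$. QED

## 6. Bernoulli examples

Let arm 1 pay $1$ or $0$, with success probability $q_1$ if good and $q_2<q_1$ if bad. Let arm 2 pay $q_1+q_2$ or $q_1+q_2-1$, the higher amount having probability $1-q_2$ if good and $1-q_1$ if bad. The arms have the same means and are mirror images. When $q_1$ and $q_2$ are small, the first occasionally gives strong good news and the second occasionally gives strong bad news. Even so, myopia is optimal with any number of arms of each kind and any discount sequence. The example of Banks and Sundaram, with $q_1+q_2=1$, is the case in which the two kinds coincide.

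A finite horizon allows more. Take $(q_1,q_2)=(\frac34,\frac12)$ for arm 1. Let arm 2 pay $\frac98,\frac58,\frac18$ with probabilities $(\frac12,\frac14,\frac14)$ if good and $(\frac14,\frac14,\frac12)$ if bad. The means agree, and $(e_1,e_2,e_3)$ is $(\frac34,\frac{11}{16},\frac{42}{64})$ for arm 1 and $(\frac34,\frac{11}{16},\frac{39}{64})$ for arm 2. So myopia is optimal for horizons up to three, and for no longer finite horizon.

Finally, Theorem 2 needs both arms to be finitely valued. Fix $q\in(\frac12,1)$. Let arm 1 pay the number of heads in two tosses, less one, where heads has probability $q$ if the arm is good and $1-q$ if it is bad. Let arm 2 pay $qE-(1-q)E'$ if good and the negative of this if bad, with $E,E'$ independent standard exponentials.

The means agree, and in each arm $X$ is a positive multiple of the reward. Both arms have $e_t=2P(\mathrm{Bin}(2t-1,1-q)\ge t)$. For arm 1 this is because a majority vote of $2t$ tosses, with ties split, errs as often as one of $2t-1$ tosses. For arm 2, $e_t/2$ is the probability that a Poisson process of rate $1/q$ reaches $t$ points before an independent one of rate $1/(1-q)$. Myopia is thus optimal for every discount sequence, although none of (i)–(iii) holds.

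## Appendix

We prove Lemma 8 after two preliminary results.

Let $\nu$ be a finitely supported positive measure whose largest atom is at $1$. For $\theta\in[0,1]$, $\eta\in\{0,\frac12,1\}$ and integers $j\ge1$, $N\ge0$, define $P_{j\nu}(N)$ by

$$\nu^{*(N+j)}\big((N+\theta,\infty)\big)+\eta\,\nu^{*(N+j)}\{N+\theta\}=\nu\{1\}^NP_{j\nu}(N). \tag{A1}$$

Then $P_{j\nu}$ is a polynomial. Indeed, a contributing sequence of steps has total shortfall from $1$ at most $j-\theta$. So only finitely many multisets of steps other than $1$ can occur. A multiset of size $l$ contributes a constant times $\nu\{1\}^N\binom{N+j}{l}$.

This also shows that, for $\eta=\frac12$, the polynomial $P_{j\nu}$ is a step function of $\theta$ with finitely many jumps. Its one-sided limits are the polynomials for $\eta=0$ and $\eta=1$.

**Lemma A1.** *Let $\nu$ range over $r$ distinct non-arithmetic measures of this kind, and let $\eta=\frac12$. There is a $J$ such that, for every $\theta\in[0,1]$, the matrix $(P_{j\nu})_{j\le J}$ has rank $r$ over $\mathbb R(N)$.*

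*Proof.* By the last observation and compactness, it suffices to prove that the matrix with all rows $j\ge1$ has rank $r$ for each fixed $\theta$ and $\eta$. Suppose instead that

$$\sum_\nu C_\nu(N)P_{j\nu}(N)=0\quad\text{for all }j,N, \tag{A2}$$

with polynomials $C_\nu$ not all zero. Discard the $\nu$ with $C_\nu=0$.

Write $\nu=e^{cx}\tilde\nu$, where $c=c_\nu=\log\nu\{1\}$, and let $\Lambda(s)=\log\int e^{sx}d\tilde\nu$. Put $t=N+j$ and $y=N+\theta$. Let $t\to\infty$ with $y/t\to\xi$, where $\xi\in(0,1)$ exceeds the mean of every $\nu/|\nu|$. Define $s_t$ by $\Lambda'(s_t)=y/t$, and let $s>c$ be its limit.

The tail estimate of Bahadur and Ranga Rao (1960), in the locally uniform form of Petrov (1965), reads

$$P_{j\nu}(N)\sim e^{c\theta}\,\psi(s-c)\,\frac{\exp(t\Lambda(s_t)-s_ty)}{\sqrt{2\pi t\Lambda''(s)}}. \tag{A3}$$

If $\nu$ is carried by no progression $1+h\mathbb Z$, then $\psi(v)=1/v$. If it is carried by one, with $h$ maximal, then $\psi(v)=he^{-vo}/(1-e^{-vh})$, provided the distance from $y$ up to $t+h\mathbb Z$ tends to $o\in(0,h)$. In every case, Chernoff's inequality bounds $P_{j\nu}(N)$ by a constant times the exponential in (A3).

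The exponential rate is $\min_s(\Lambda(s)-s\xi)$. It is analytic in $\xi$, and by Legendre duality its values on any interval determine $\tilde\nu$. Hence, on some interval of $\xi$, a single $\tilde\nu$ has strictly the largest rate. The measures $\nu$ belonging to this $\tilde\nu$ have the same support and distinct $c_\nu$.

Divide (A2) by their common factor in (A3), and by the highest power of $N$ in their $C_\nu$. In the limit we obtain
$$\sum_\nu\gamma_\nu\psi(s-c_\nu)=0,$$
where the sum is over these $\nu$ and the $\gamma_\nu$ are fixed constants, not all zero.

If $\psi(v)=1/v$, this holds for an interval of $s$, contradicting the linear independence of the functions $1/(s-c_\nu)$.

In the other case $h$ is irrational, because $\nu$ is not arithmetic. The distance in question is $j-\theta$ modulo $h$. We can choose $j\to\infty$ so that it tends to any $o\in(0,h)$, and then choose $N$ so that $y/t\to\xi$. This contradicts the linear independence of the functions $o\mapsto e^{c_\nu o}$. □

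**Lemma A2.** *Let $\omega$ be irrational and let $B$ be a nonzero integer polynomial. For arbitrarily large $v$, only $O(v\log v)$ primes $\ell\le v^2$ divide $B(\lfloor\omega\ell\rfloor)$.*

*Proof.* Take $u/v$ in lowest terms with $|\omega-u/v|<v^{-2}$. For $\ell\le v^2$, the integer $y=v\lfloor\omega\ell\rfloor-u\ell$ satisfies $|y|\le2v$. If $\ell$ divides $B(\lfloor\omega\ell\rfloor)$, it divides the integer $v^{\deg B}B(y/v)$.

When nonzero, this integer has $O(\log v)$ prime factors. It is zero for at most $\deg B$ values of $y$. Each such value fixes $\ell$ modulo $v$, and so accounts for at most $v$ primes. □

*Proof of Lemma 8.* Suppose that

$$\sum_k\epsilon_kb_t(\lambda_k)=\sum_l\pm c_l^{\,t}\qquad(t\ge1). \tag{A4}$$

Fix an integer $m\ge1$. For a nonzero atom $y$ of $\lambda_k^{*m}$, let $x$ be the extreme atom of $\lambda_k$ whose sign is opposite to that of $y$. Put $\omega(k,y)=-y/x>0$, and let $\nu(k,y)$ be the dilate of $\lambda_k$ by $1/x$. Its largest atom is at $1$. Let $\omega$ be the least of the numbers $\omega(k,y)$.

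We choose $m$ so that $\omega$ is irrational. This is possible for the following reason. Each $\omega(k,y)$ lies in the group generated by the atoms of $\nu(k,y)$. Only finitely many such groups arise as $m$ varies, and the rational elements of each form a cyclic group. So every sufficiently small $\omega(k,y)$ is irrational. Some $\lambda_k$ has a positive and a negative atom with irrational ratio. Sums of these two atoms are dense in $\mathbb R$, so $\omega$ can be made arbitrarily small.

Let $\mathcal N$ be the family of measures $\nu(k,y)$ with $\omega(k,y)=\omega$. They are non-arithmetic, since their groups contain $1$ and $\omega$. They are distinct, since by hypothesis $\nu(k,y)$ determines $k$ and the sign of $y$.

Apply Lemma A1 to $\mathcal N$. Only finitely many matrices occur as $\theta$ varies. Choose a nonzero maximal minor of each, and let $M(N)$ be the product of these minors.

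Let $\mathcal R\subset\mathbb R$ be a finitely generated ring containing $\frac12$, the $c_l$, the masses of the $\lambda_k$, and the coefficients of all these matrices. Require it also to contain the inverses of the positive masses of the $\lambda_k$ and $\lambda_k^{*m}$, of the $\epsilon_k$, and of the leading coefficient of $M$.

Suppose $\ell$ is prime and $\pi:\mathcal R\to\mathbb F_\ell$ is a ring homomorphism. In the convolution algebra of finitely supported $\mathbb F_\ell$-valued measures, the $\ell$-th power is dilation by $\ell$. This is the Frobenius congruence, familiar from Lucas's theorem. Hence, for integers $t,e\ge1$,
$$b_{t+m\ell^e}(\lambda)\equiv\sum_y\lambda^{*m}\{y\}\int\operatorname{sgn}(v+\ell^ey)\,d\lambda^{*t}(v),$$
where $\equiv$ denotes equality after applying $\pi$.

The image under $\pi$ of the right side of (A4) at time $t+m\ell^e$ does not depend on $e$. For large $e$ and $y\ne0$, the integrand above is $\operatorname{sgn}y$. Subtracting (A4) for large $e$ from (A4) for $e=1$ gives

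$$\sum_k\epsilon_k\sum_{y\ne0}\lambda_k^{*m}\{y\}\int\big[\operatorname{sgn}(v+\ell y)-\operatorname{sgn}y\big]\,d\lambda_k^{*t}(v)\equiv0. \tag{A5}$$

With $\nu=\nu(k,y)$ and $z=\ell\,\omega(k,y)$, the integral in (A5) equals
$$-2\operatorname{sgn}(y)\big[\nu^{*t}((z,\infty))+\tfrac12\nu^{*t}\{z\}\big].$$
It is zero when $z>t$.

Take $N=\lfloor\omega\ell\rfloor$, $\theta=\omega\ell-N$ and $t=N+j$, for $j=1,\dots,J$. If $\ell$ is large, only the members of $\mathcal N$ contribute. By (A1), equation (A5) becomes
$$\sum_{\nu\in\mathcal N}\chi_\nu P_{j\nu}(N)\equiv0\qquad(j=1,\dots,J),$$
where the $\chi_\nu$ are units of $\mathcal R$ that do not depend on $j$. All maximal minors of this matrix therefore vanish under $\pi$. Thus

$$\pi\big(M(\lfloor\omega\ell\rfloor)\big)=0. \tag{A6}$$

By the Nullstellensatz, $\mathcal R$ has a homomorphism into a number field $K$. The image of $M$ is nonzero, so it divides in $K[N]$ some nonzero integer polynomial $B$. For all but finitely many prime ideals of $K$ of degree one, reduction supplies a homomorphism $\pi$ as above, and (A6) implies that $\ell$ divides $B(\lfloor\omega\ell\rfloor)$.

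By the prime ideal theorem, the number of rational primes $\ell\le v^2$ lying below such ideals is at least a positive multiple of $v^2/\log v$, for all large $v$. This contradicts Lemma A2. QED

## References

Bahadur, R. and R. Ranga Rao (1960) On deviations of the sample mean, *Annals of Mathematical Statistics* 31:1015–1027.

Banks, J. and R. Sundaram (1990) A class of bandit problems yielding myopic optimal strategies, Working Paper 239, Rochester Center for Economic Research. Published in *Journal of Applied Probability* 29 (1992).

Berry, D. and B. Fristedt (1985) *Bandit Problems: Sequential Allocation of Experiments*. London: Chapman and Hall.

Chaumont, L. and R. Doney (2020) On distributions determined by their upward, space-time Wiener–Hopf factor, *Journal of Theoretical Probability* 33:1011–1033.

Chen, Z., Y. Lin and J. Zhang (2022) A confirmation of a conjecture on the Feldman's two-armed bandit problem, arXiv:2206.00821.

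Feldman, D. (1962) Contributions to the "two-armed bandit" problem, *Annals of Mathematical Statistics* 33:847–856.

Feller, W. (1971) *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. New York: Wiley.

Gittins, J. and D. Jones (1974) A dynamic allocation index for the sequential design of experiments, in *Progress in Statistics* (eds. J. Gani et al.), pp. 241–266. Amsterdam: North-Holland.

Katehakis, M., S. Ross and T. Zhao (2026) Finding a population having the better distribution: theory and sequential search, arXiv:2612.41060.

Keener, R. (1985) Further contributions to the "two-armed bandit" problem, *Annals of Statistics* 13:418–422.

Keener, R. (1986) Multi-armed bandits with simple arms, *Advances in Applied Mathematics* 7:199–204.

Kwaśnicki, M. (2020) Random walks are determined by their trace on the positive half-line, *Annales Henri Lebesgue* 3:1389–1397.

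Lorden, G. (1977) Nearly-optimal sequential tests for finitely many parameter values, *Annals of Statistics* 5:1–21.

Petrov, V. (1965) On the probabilities of large deviations for sums of independent random variables, *Theory of Probability and Its Applications* 10:287–298.

Rodman, L. (1978) On the many-armed bandit problem, *Annals of Probability* 6:491–498.
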